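# Sharp dimension bounds for nonuniqueness in hierarchical monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a hierarchy of $n$ variational inequalities over a closed convex subset of $\mathbf R^d$. Each is governed by a continuous monotone operator on $\mathbf R^d$, shifted by a constant vector, and is posed on the solution set of the preceding one. For $1\le k\le d-1$, we determine the largest possible Hausdorff dimension of the set of shifts for which the final solution set has dimension at least $k$. The answer depends on the number $p$ of upper-level operators that are allowed not to be paramonotone. For $k=1$ the least codimension is $n-\min\{p,\lfloor (n-1)/2\rfloor,d-2\}$. When $d\ge n+k$, it is $n+1-\min\{\lfloor p/2\rfloor,\lfloor (n-1)/5\rfloor\}$ for $k=2$, and $n+k-1$ for $k\ge3$. In particular, in $\mathbf R^d$ with $d\ge2$, the triple hierarchical problem of Ceng, Liou, Wen and Lo has at most one solution outside a set of shifts of codimension at least two.

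**Keywords:** Hierarchical variational inequality, generic uniqueness, paramonotone operator, Hausdorff dimension, cap covering.

**2020 MSC:** 47J20, 47H05, 28A78, 52A20.

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a closed convex set, and $A:H\to H$ a mapping. We write
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
In a hierarchical problem, this set becomes the constraint set of another variational inequality. Iiduka studied the following instance.

**Problem 1.1** ([9, Problem 3.1]). Let $T$ be nonexpansive, $A_1$ inverse-strongly monotone, and $A_2$ strongly monotone and Lipschitz continuous. Find a point of $VI(VI(\operatorname{Fix}(T),A_1),A_2)$.

Strong monotonicity of $A_2$ leaves room for only one solution. Ceng, Liou, Wen and Lo weakened the assumptions on both operators.

**Problem 1.2** ([4, Problem 3.1]). Let $T_1,\dots,T_N$ be nonexpansive mappings with a common fixed point, $B$ monotone and Lipschitz continuous, and $A$ inverse-strongly monotone. Find a point of $VI(VI(\bigcap_i\operatorname{Fix}(T_i),B),A)$.

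They stress that Problem 1.2 can have many solutions, and their algorithm uses an additional strongly monotone operator to select one. This suggests two questions. *How exceptional is nonuniqueness, and how much rarer does each further level make it?* We take $H=\mathbf R^d$, shift every operator by a constant vector, and measure the set of exceptional shifts.

For one level the answer is known. It follows from the next theorem, applied to the inverse of the sum of the operator and the normal cone.

**Theorem 1.3** ([1]; see also [15]). *The set of points at which a maximal monotone operator on $\mathbf R^d$ has a value of dimension at least $k$ has $\sigma$-finite $\mathcal H^{d-k}$ measure.*

For $n$ levels this only gives codimension at least $k$, whatever $n$ is. It cannot simply be iterated, since the solution set of one level may depend wildly on the shift, and Hausdorff dimension obeys no Fubini theorem.

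The closest earlier results belong to convex geometry. Ewald, Larman and Rogers [6] estimated the set of directions of segments in the boundary of a convex body. Higher-dimensional balls are treated in [6, 13, 16]. Fu, Pokorný and Rataj obtained the following refinement.

**Theorem 1.4** ([8, Theorem A]). *Let $C\subset\mathbf R^d$ be closed and convex. The pairs of unit vectors $(v,w)$ such that $\partial C$ contains a segment of direction $v$ in a supporting hyperplane with outer normal $w$ form a set of $\sigma$-finite $(d-2)$-dimensional Minkowski content.*

In our setting, Theorem 1.4 corresponds to $k=1$ and two constant operators. The related question of which dimensions the solution sets of a linearly perturbed convex program can have is studied in [11].

In this paper, we find the exact answer for any number $n$ of continuous monotone operators on $\mathbf R^d$ and every $1\le k\le d-1$ (Theorems 3.6 and 3.7). For $d\ge n+k$, the least possible codimension of the set of shifts with a solution set of dimension at least $k$ is as follows.

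| | Upper levels paramonotone | Upper levels only monotone |
|---|---|---|
| $k=1$ | $n$ | $n-\lfloor (n-1)/2\rfloor$ |
| $k=2$ | $n+1$ | $n+1-\lfloor (n-1)/5\rfloor$ |
| $k\ge3$ | $n+k-1$ | $n+k-1$ |

The left column applies, in particular, to inverse-strongly monotone upper levels, as in Problem 1.2. There each level adds one to the codimension. With merely monotone levels, segments can survive much more often, two-dimensional sets somewhat more often, and larger sets no more often.

The proof adapts the cap covering method of [6], which was also used in [8]. Since our operators need not have potentials, we build the covering from a saddle function of the kind introduced by Krauss [10]. The three cases in the table come from a counting argument for affine subspaces on which the operators are skew.

## 2. Preliminaries

We denote the closed unit ball by $\mathbb B$, Lebesgue measure by $|\cdot|$, and Hausdorff outer measure by $\mathcal H^s$. A *body* is a compact convex set with nonempty interior that is symmetric about the origin. Standard facts on Hausdorff measures can be found in [7, 12].

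A monotone mapping $A$ is *paramonotone* [5] if $\langle Ax-Ay,x-y\rangle=0$ implies $Ax=Ay$. Examples are inverse-strongly monotone mappings, strictly monotone mappings, and gradients of differentiable convex functions.

**Lemma 2.1** (see [3]). *Let $C\subset\mathbf R^d$ be nonempty, closed and convex, with normal cone $N_C$, and let $B:\mathbf R^d\to\mathbf R^d$ be continuous and monotone. Then $VI(C,B)$ is closed and convex. The mapping $R=I-(I+B+N_C)^{-1}$ is defined on $\mathbf R^d$ and satisfies*
$$\|Rz-Rz'\|^2\le\langle Rz-Rz',z-z'\rangle,\qquad x\in VI(C,B-b)\iff R(x+b)=b.$$

**Lemma 2.2** (cf. [10]). *For every monotone $A:\mathbf R^d\to\mathbf R^d$ there is a real function $\Phi(x,y)$, concave in $x$ and convex in $y$, such that $\Phi(x,y)=-\Phi(y,x)$ and*
$$\langle Ax,y-x\rangle\le\Phi(x,y)\le\langle Ay,y-x\rangle.\tag{2.1}$$

*Proof.* Let $\Psi(x,y)$ be the infimum of $\sum_i\lambda_i\langle Ay_i,y_i-x\rangle$ over all finite convex combinations $y=\sum_i\lambda_iy_i$. This function is concave in $x$ and convex in $y$, and it satisfies (2.1) by monotonicity. The same holds for $-\Psi(y,x)$. Take the average of the two. ∎

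**Lemma 2.3.** *Let $X,Y$ be real $p\times m$ matrices. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $\binom XY$, continued by zeros. Then, for some $t\in\{0,\dots,p\}$ and a constant $c_p>0$ depending only on $p$,*
$$\det\big(I+(X+tY)^{\top}(X+tY)\big)^{1/2}\ge c_p\prod_{i=1}^p\max\{1,\varsigma_{2i-1}\}.$$

*Proof.* Let $r\le p$ be the number of indices $i$ with $\varsigma_{2i-1}>1$. We choose row indices $j_1,\dots,j_r$ successively. Let $V_i$ be the span of the rows of $X$ and $Y$ numbered $j_1,\dots,j_{i-1}$. Since $\dim V_i\le2i-2$, the min-max principle gives an index $j_i$ such that $X_{j_i}$ or $Y_{j_i}$ has distance at least $\varsigma_{2i-1}/\sqrt{2p}$ from $V_i$.

If $X_{j_i}+tY_{j_i}$ is within $\epsilon$ of $V_i$ for two different $t\in\{0,\dots,p\}$, then both rows are within $(2p+1)\epsilon$ of $V_i$. Hence, for a suitable $\kappa=\kappa(p)>0$,
$$\operatorname{dist}(X_{j_i}+tY_{j_i},V_i)\ge\kappa\,\varsigma_{2i-1}$$
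for all but at most one $t$. Some $t$ therefore works for every $i\le r$.

The chosen rows of $Z=X+tY$ then span a parallelepiped of volume at least $\kappa^r\prod_{i\le r}\varsigma_{2i-1}$. Its squared volume is a principal minor of $ZZ^\top$, and so is at most $\det(I+Z^\top Z)$. ∎

The next fact is known; in fact, it holds for prevalent maps [2].

**Lemma 2.4.** *For integers $r\ge1$ and $\nu\ge0$, some continuous map $\theta:[0,1]^r\to\mathbf R^\nu$ has a graph of Hausdorff dimension $r+\nu$.*

*Proof.* By taking a product with a cube, we may assume $r=1$. If $t$ has binary digits $t_1,t_2,\dots$, let the $i$-th binary digit of the $l$-th coordinate of $\theta(t)$ be $t_{(\nu i+l)^2}$. Apart from a null set of $t$, requiring $(t,\theta(t))$ to lie in a dyadic cube of side $2^{-j}$ prescribes at least $(1+\nu)j-\sqrt j$ distinct digits of $t$.

By Lusin's theorem, $\theta$ is continuous on a compact set of positive measure. By the mass distribution principle, the graph over that set has dimension $1+\nu$. Extend this restriction continuously to $[0,1]$. ∎

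## 3. Exceptional sets and dimension estimates

Throughout this section, $n\ge1$ and $1\le k\le d-1$, and the following hypotheses hold.

- (H1) $C\subset\mathbf R^d$ is nonempty, closed and convex.
- (H2) $B_1,\dots,B_n:\mathbf R^d\to\mathbf R^d$ are continuous and monotone.
- (H3) $P\subset\{2,\dots,n\}$ has $p$ elements, and $B_j$ is paramonotone for every $j\in\{2,\dots,n\}\setminus P$.

**Problem 3.1.** For $\mathbf b=(b_1,\dots,b_n)\in\mathbf R^{nd}$, put
$$S_0=C,\qquad S_j=VI(S_{j-1},B_j-b_j)\quad(1\le j\le n).$$
Determine how large the set $E_k=\{\mathbf b:\dim S_n(\mathbf b)\ge k\}$ can be.

The sets $S_j$ are closed and convex, and may be empty. Thus $E_1$ is the set of shifts with more than one solution.

To state the answer, put $m=d-k$, $q=(n-1)k$, and
$$g(s)=\begin{cases}\min\{p,s\},&k=1,\\ \min\{p,\lfloor s/2\rfloor\},&k=2,\\ 0,&k\ge3,\end{cases}\qquad G(s)=ks+g(s).$$
Define, with $s$ ranging over integers,
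$$e=\max_{0\le s\le m-1}\big(\min\{q,G(s)\}-s\big),\qquad D=nm+e.\tag{3.1}$$

**Lemma 3.2.** *For $x,y\in S_n(\mathbf b)$ and every $j$,*
$$\langle B_jx-b_j,y-x\rangle=0,\qquad\langle B_jx-B_jy,x-y\rangle=0.$$
*In particular, a paramonotone $B_j$ is constant on $S_n(\mathbf b)$.*

*Proof.* The numbers $\langle B_jx-b_j,y-x\rangle$ and $\langle B_jy-b_j,x-y\rangle$ are nonnegative. Their sum is nonpositive by monotonicity. ∎

We now construct analogues of the Macbeath regions used in cap coverings. Fix a monotone $A:\mathbf R^d\to\mathbf R^d$, a function $\Phi$ from Lemma 2.2, and a body $U$. For $h>0$, put
$$\psi_z(v)=\Phi(z,z+v)+\Phi(z,z-v),\qquad K_h(z)=\{v\in U:\psi_z(v)\le h\}.$$
The function $\psi_z$ is finite, convex and even, and (2.1) gives
$$0\le\psi_z(v)\le\langle A(z+v)-A(z-v),v\rangle.\tag{3.2}$$
Hence $K_h(z)$ is a body.

**Lemma 3.3.** *Let $K=K_h(z)$.*

(i) *If $w\in K/2$, then $K\subset16K_h(z+w)$. If $w\in K/32$, then also $K_h(z+w)\subset16K$.*

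(ii) *For $x,x'\in z+K/4$, we have $\langle Ax-Ax',x-x'\rangle\le16h$.*

*Proof.* We may assume $z=0$. For $v,w\in K$, put
$$\Gamma_w(v)=\Phi(w,v)+\Phi(w,-v)-2\Phi(w,0)\ge0.$$
Concavity in the first variable and skew-symmetry give
$$\Gamma_w(v)+\Gamma_{-w}(v)\le2\psi_0(v)+2\psi_0(w)\le4h.$$
Let $\ell$ be an affine minorant of $\Phi(w,\cdot)$ that is exact at $0$. Then $0\le\Phi(w,\cdot)-\ell\le4h$ on $K$. Since $\Phi(w,w)=0$, it follows that
$$\psi_w(v)\le8h\qquad(v,w\in K/2).\tag{3.3}$$

By convexity, $K/16\subset K_h(w)$ for $w\in K/2$. If $w\in K/32$, then $-w\in K_h(w)/2$, and the same argument at $w$ gives $K_h(w)/16\subset K$. This proves (i).

By (2.1) and skew-symmetry,
$$\langle Ax-Ax',x-x'\rangle\le\Phi(x,2x-x')+\Phi(x',2x'-x)=\psi_x(x-x')+\psi_{x'}(x-x').$$
Now (ii) follows from (3.3). ∎

**Lemma 3.4.** *Let $Z$ lie in a translate of $U$. Assign to each $z\in Z$ a number $h(z)\in\{2^{-l}h_0:l=0,1,\dots\}$, where $h_0>0$, and write $K(z)=K_{h(z)}(z)$. There are countably many points $z_i\in Z$ such that the bodies $K_i=K(z_i)$ satisfy*
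$$\sum_i|K_i|\le2^{13d}|U|,$$
*and every $z\in Z$ has an index $i$ with*
$$z\in z_i+K_i/8,\qquad K(z)\subset256K_i.$$

*Proof.* Put $\kappa=2^{-12}$. For $l=0,1,\dots$ in turn, add a maximal set of points with $h(z)=2^{-l}h_0$, subject to all selected sets $z+\kappa K(z)$ being disjoint. These sets lie in a translate of $2U$, which gives countability and the volume bound.

For any $z\in Z$, the set $z+\kappa K(z)$ meets some $z_i+\kappa K_i$ with $h:=h(z_i)\ge h(z)$. Let $y$ be a common point. Lemma 3.3 (i) gives
$$K(z)\subset K_h(z)\subset16K_h(y)\subset256K_i.$$
Hence $z-z_i\in257\kappa K_i\subset K_i/8$. ∎

The next lemma accounts for the three cases in the definition of $g$. In the application, $\xi$ is the position of an affine $k$-plane and $\eta_1,\dots,\eta_k$ describe its direction. The matrices $M_\alpha$ make the position visible to the upper levels through (3.4), but they also restrict the direction through (3.5).

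**Lemma 3.5.** *Let $w_1\ge\dots\ge w_m\ge\sigma>0$ and $\Lambda\ge1$. Consider a family of tuples $(\xi,(\eta_\alpha,\mu_\alpha,M_\alpha)_{\alpha=1}^k)$. Here $\xi,\eta_\alpha\in\mathbf R^m$, $\mu_\alpha\in\mathbf R^{n-1}$, and the $M_\alpha$ are $(n-1)\times m$ matrices that vanish outside a fixed set of $p$ rows. Suppose that*
$$|\xi_l|\le\Lambda w_l,\qquad|(\eta_\alpha)_l|\le\Lambda w_l,\qquad\|M_\alpha\|\le\Lambda,$$
*and that any two members satisfy, for all $\alpha,\beta$,*
$$\|\mu'_\alpha-\mu_\alpha+M_\alpha(\xi'-\xi)\|\le\Lambda(\sigma+\|\eta'_\alpha-\eta_\alpha\|),\tag{3.4}$$
$$\|M_\alpha(\eta'_\beta-\eta_\beta)-M'_\beta(\eta'_\alpha-\eta_\alpha)\|\le\Lambda\sigma.\tag{3.5}$$
*Then the vectors $(\eta_\alpha,\mu_\alpha)_{\alpha=1}^k$ can be covered by*
$$c\prod_{l=1}^m(w_l/\sigma)^{G(l)-G(l-1)}$$
*balls of radius $\sigma$, where $c$ depends only on $\Lambda,n,d$.*

*Proof.* The constant $c$ may change from line to line. Put $W=\operatorname{diag}(w_l/\sigma)$ and $\omega=\det W$. For a matrix $M$ with $m$ columns, let
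$$\Delta(M)=\det(I+WM^\top MW)^{1/2}.$$
Several arguments of $\Delta$ are to be stacked vertically. The inequality $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for positive semidefinite matrices gives
$$\Delta(M,\tilde M)\le\Delta(M)\Delta(\tilde M).\tag{3.6}$$

The vectors $\xi,\eta_\alpha$ and their differences lie in $\Pi=\{v:\|W^{-1}v\|\le c\sigma\}$. For $\|M\|\le c$ we use three facts.

(a) The $l$-th singular value of $MW$ is at most $cw_l/\sigma$.

(b) The ellipsoid $M\Pi$ is covered by $c\Delta(M)$ balls of radius $\sigma$.

(c) The set $\{v\in\Pi:\|Mv\|\le c\sigma\}$ is covered by $c\omega/\Delta(M)$ such balls.

Facts (a) and (b) follow from the min-max principle and the singular value decomposition. For (c), the $\sigma$-neighbourhood of the set lies in the ellipsoid
$$\{v:\|W^{-1}v\|^2+\|Mv\|^2\le c\sigma^2\},$$
whose volume is $c\sigma^m\omega/\Delta(M)$.

To *fix* a vector will mean to split the family into classes in which that vector varies by at most $c\sigma$. Any $\eta_\alpha$ can be fixed using $c\omega$ classes. Once all the $\eta_\alpha$ are fixed, (3.4) and (b) allow us to fix all the $\mu_\alpha$ using $c\Delta(M_1,\dots,M_k)$ subclasses. These matrices may be taken from any member of the class.

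*Case $k=1$.* Since $M_1$ has rank at most $p$, fact (a) bounds the number of classes by
$$c\,\omega\prod_{l\le\min\{p,m\}}(w_l/\sigma).$$

*Case $k=2$.* Put $\omega_*=\prod_{i\le\min\{p,m/2\}}(w_{2i}/\sigma)$. Apply Lemma 2.3 to the $p$ distinguished rows of $M_1W$ and $M_2W$, and use (a) for the even-numbered singular values. Each member then has an integer $t\in\{0,\dots,p\}$ with
$$\Delta(M_1,M_2)\le c\,\omega_*\Delta(M_1+tM_2).$$
Split the family according to $t$, and fix $\eta_1+t\eta_2$ using $c\omega$ classes.

In one class, let $\Delta_1$ be the supremum of $\Delta(M_1+tM_2)$, and choose a member attaining at least $\Delta_1/2$. Combining (3.5) for $(\alpha,\beta)=(1,2)$ and $(2,2)$ gives
$$\|(M_1+tM_2)(\eta'_2-\eta_2)\|\le c\sigma$$
for every other member. By (c), we can fix $\eta_2$ using $c\omega/\Delta_1$ subclasses. Fixing the $\mu_\alpha$ then costs at most $c\omega_*\Delta_1$. The total is $c\omega^2\omega_*$.

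*Case $k\ge3$.* After splitting into $k$ families and relabelling, assume that $\Delta(M_1)=\max_\alpha\Delta(M_\alpha)$ for every member. Fix $\eta_1$ using $c\omega$ classes. In one class, let $\Delta_1=\sup\Delta(M_1)$. As above, (3.5) and (c) let us fix $\eta_2$ using $c\omega/\Delta_1$ subclasses.

Next fix $\eta_3,\dots,\eta_{k-1}$, at a cost of $c\omega^{k-3}$. In a resulting class, let $\Delta_2=\sup\Delta(M_1,\dots,M_{k-1})$. By (3.5) with $\alpha<k=\beta$, and by (c), fixing $\eta_k$ costs $c\omega/\Delta_2$. Finally, (3.6) gives $\Delta(M_1,\dots,M_k)\le\Delta_2\Delta_1$. The total is $c\omega^k$.

In each case we have obtained the stated product. ∎

**Theorem 3.6.** *Under (H1)–(H3), the set $E_k$ has $\sigma$-finite $\mathcal H^D$ measure, where $D$ is given by (3.1).*

*Proof.* We use induction on $n$ and divide the argument into four steps.

**Step 1. Reduction to a bounded piece.**

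If $S_1(b_1)$ has an interior point, then it has a rational interior point $x$, and $b_1=B_1x$. Thus only countably many $b_1$ have this property. For each of them, apply the induction hypothesis to $B_2,\dots,B_n$ over $S_1(b_1)$, noting that $D$ is nondecreasing in $n$ and $p$. For $n=1$, countability already suffices. We may therefore discard these shifts.

For every remaining $\mathbf b\in E_k$, choose a point $x$, a $k$-dimensional linear subspace $L$, and $\epsilon\in\{1,\frac12,\frac13,\dots\}$ such that
$$x+(L\cap\epsilon\mathbb B)\subset S_n(\mathbf b).$$
Put $\tau=2^{-11}d^{-3/2}\epsilon$ and $z=x+b_1$. After a countable decomposition, it suffices to consider a bounded set $E$ of shifts on which $\epsilon$ is constant, the points $x$ form a set of diameter at most $\tau$, and the points $z$ lie in a ball of radius one.

We prove that $\mathcal H^D(E)<\infty$. Fix a small $\delta>0$. Constants $c$ below may depend on the data and on $E$, but not on $\delta$.

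**Step 2. Two successive coverings.**

Let $R$ be the mapping of Lemma 2.1 for $B_1$, and form the regions $K_h(z)$ with $A=R$ and $U=\mathbb B$. Put $K_0=\bigcap_{h>0}K_h(z)$. By Lemmas 2.1 and 3.3 (ii), $R$ is constant on $z+K_0/4$. Hence $x+K_0/4\subset S_1(b_1)$, so $K_0$ has empty interior. We can therefore choose $h(z)\in\{1,\frac12,\frac14,\dots\}$ such that $K_{h(z)}(z)$ does not contain $\delta\mathbb B$.

Lemma 3.4 divides $E$ into classes associated with points $z_i$ and bodies $K_i$. Let $\rho_i<\delta$ be the largest number with $\rho_i\mathbb B\subset K_i$. By (3.2), $\psi_z(v)\le2\|v\|^2$, and so $h(z_i)\le2\rho_i^2$. Lemmas 2.1 and 3.3 (ii) now show that, on the $i$-th class,
$$\|b_1-Rz_i\|\le6\rho_i,\qquad x\in z_i-Rz_i+7K_i.\tag{3.7}$$
For $v\in L\cap\epsilon\mathbb B$ we have $R(z\pm v)=b_1$. Thus (3.2) gives
$$L\cap\epsilon\mathbb B\subset K(z)\subset256K_i.$$

Apply Lemma 3.4 again, to the points $x$ of this class, with
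$$A=B_2+\dots+B_n,\qquad U=256K_i,\qquad h\equiv\rho_i.$$
Here $A=0$ if $n=1$. Since $A$ is bounded on bounded sets, (3.2) gives $\psi_x(v)\le c\|v\|$ on $U$. Each new body $K$ therefore satisfies
$$c^{-1}\rho_i\mathbb B\subset K\subset256K_i.$$
Moreover, $\psi_x$ vanishes on $L\cap\epsilon\mathbb B$, by (3.2) and Lemma 3.2.

We have divided $E$ into countably many classes, each associated with a body $K$ and a centre $x^0$ chosen among the points $x$. The two volume estimates give
$$\sum_K|K|\le c.\tag{3.8}$$
On each class,
$$x\in x^0+K/8,\qquad L\cap\epsilon\mathbb B\subset256K.\tag{3.9}$$

By John's theorem, there is a centred ellipsoid $\mathcal E$ with $\mathcal E\subset K\subset\sqrt d\,\mathcal E$. Let $a_1\ge\dots\ge a_d=\rho$ be its semi-axes. Then $a_1\le c$, and $\rho$ is comparable to $\rho_i$, so $\rho\le c\delta$. Lemma 3.3 (ii) and the monotonicity of each summand of $A$ yield
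$$0\le\Theta_j(y,y'):=\langle B_jy-B_jy',y-y'\rangle\le c\rho\tag{3.10}$$
for $j\ge2$ and $y,y'\in x^0+K/4$.

**Step 3. Coordinates for the affine planes.**

Fix one class and use the axes $e_1,\dots,e_d$ of $\mathcal E$ as coordinates. Choose a maximal minor of a basis matrix of $L$. By Cramer's rule, this gives a set $J$ of $k$ coordinates and a basis
$$u_\alpha=e_\alpha+\eta_\alpha\quad(\alpha\in J)$$
of $L$, where $\eta_\alpha\in\mathbf R^{J^c}$ has entries of absolute value at most one. Splitting into at most $2^d$ parts, we may assume that $J$ is fixed. Put
$$y=x-\sum_{\alpha\in J}(x-x^0)_\alpha u_\alpha=x^0+\xi,\qquad\xi\in\mathbf R^{J^c}.$$

The vectors $y-x$ and $y+\tau u_\alpha-x$ belong to $L$ and have norm at most $d^{3/2}\tau=2^{-11}\epsilon$. By (3.9),
$$y,\ y+\tau u_\alpha\in S_n(\mathbf b)\cap(x^0+K/4).\tag{3.11}$$
It follows that $a_\alpha\ge c^{-1}$ for $\alpha\in J$, and that $|\xi_l|,|(\eta_\alpha)_l|\le ca_l$ for $l\notin J$. For small $\delta$ we therefore have $d\notin J$. Write the semi-axes indexed by $J^c$ as $w_1\ge\dots\ge w_m=\rho$. Then
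$$w_1\le c,\qquad w_1\cdots w_m\le c|K|.\tag{3.12}$$

For $j\ge2$, define
$$\mu_{j\alpha}=\langle b_j,u_\alpha\rangle,\qquad M_{j\alpha}=\tau^{-1}\big(B_j(y+\tau u_\alpha)-B_jy\big).$$
By Lemma 3.2, $\mu_{j\alpha}=\langle B_jy,u_\alpha\rangle$. The vector $M_{j\alpha}$ is bounded, is orthogonal to $L$, and vanishes when $j\notin P$.

Use primes for a second member of the class. Direct expansion gives
$$\frac{\Theta_j(y+\tau u_\alpha,y')-\Theta_j(y,y')}{\tau}
=\langle M_{j\alpha},\xi-\xi'\rangle+\mu_{j\alpha}-\mu'_{j\alpha}-\langle B_jy',\eta_\alpha-\eta'_\alpha\rangle.$$
Likewise, the mixed second difference of $\Theta_j$ at $(y,y')$, with increments $\tau u_\alpha$ and $\tau u'_\beta$, equals
$$-\tau^2\big(\langle M_{j\alpha},u'_\beta\rangle+\langle M'_{j\beta},u_\alpha\rangle\big)
=-\tau^2\big(\langle M_{j\alpha},\eta'_\beta-\eta_\beta\rangle-\langle M'_{j\beta},\eta'_\alpha-\eta_\alpha\rangle\big).$$
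Both quantities have absolute value at most $c\rho$, by (3.10) and (3.11).

Let $\mu_\alpha=(\mu_{j\alpha})_{j\ge2}$, and let $M_\alpha$ have as rows the $J^c$-components of the vectors $M_{j\alpha}$. We have verified (3.4) and (3.5), with $\Lambda=c$, for every $\sigma\ge\rho$.

**Step 4. Counting the shifts.**

Let $l$ be the least index in $\{1,\dots,m\}$ with $G(l)\ge q$, or put $l=m$ if there is none. Set $\sigma=w_l$ and $r_s=w_s/w_{s+1}\ge1$. Apply Lemma 3.5 with the numbers $\max\{w_i,\sigma\}$. It covers the vectors $(\eta_\alpha,\mu_\alpha)_\alpha$ by at most
$$c\prod_{i<l}(w_i/w_l)^{G(i)-G(i-1)}=c\prod_{s<l}r_s^{G(s)}$$
balls of radius $\sigma$.

Let $\gamma_j$ be the $J^c$-component of $b_j$. The bounded vector $(\gamma_2,\dots,\gamma_n)$ ranges over at most $c\rho^{-(n-1)m}$ balls of radius $\rho$. The remaining $q$ coordinates of $b_2,\dots,b_n$ are
$$(b_j)_\alpha=\mu_{j\alpha}-\langle\gamma_j,\eta_\alpha\rangle.$$
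Once a ball has been chosen from each covering, these coordinates vary by at most $c\sigma$. They can then be covered by $c(\sigma/\rho)^q$ balls of radius $\rho$. By (3.7), $b_1$ varies by at most $c\rho$.

Using (3.1) and (3.12), we obtain
$$\Big(\frac\sigma\rho\Big)^q\prod_{s<l}r_s^{G(s)}
=\prod_{s=1}^{m-1}r_s^{\min\{q,G(s)\}}
\le\prod_{s=1}^{m-1}r_s^{s+e}
=\Big(\frac{w_1}\rho\Big)^e\prod_{i=1}^m\frac{w_i}\rho
\le c|K|\rho^{-m-e}.$$
Thus the class is covered by $c|K|\rho^{-D}$ sets of diameter at most $c\rho\le c\delta$. By (3.8), the sum of the $D$-th powers of these diameters, over all classes, is at most $c$. Letting $\delta\to0$ proves the theorem. ∎

**Theorem 3.7.** *For every choice of $n,d,k$ and $P$, there are data satisfying (H1)–(H3) for which $\dim_HE_k=D$. One can take $C=\mathbf R^d$, $B_1$ firmly nonexpansive, $B_j$ linear and skew-symmetric for $j\in P$, and all other operators equal to zero.*

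*Proof.* Choose $s$ attaining the maximum in (3.1), and put
$$r=m-s\ge1,\qquad g=g(s),\qquad\nu=\min\{q,G(s)\}.$$
Write points of $\mathbf R^d$ as $(t,v,y)\in\mathbf R^r\times\mathbf R^k\times\mathbf R^s$.

**Step 1. The upper levels.**

Note that $gk\le s$. For $1\le i\le g$, let $Q_i:\mathbf R^s\to\mathbf R^k$ select the coordinates $(i-1)k+1,\dots,ik$. Choose distinct $j_1,\dots,j_g\in P$ and set
$$B_{j_i}(t,v,y)=(0,Q_iy,-Q_i^\top v).$$
Set the other $n-1-g$ upper-level operators equal to zero.

Let $V$ be the space of pairs $(\xi,\eta)\in\mathbf R^s\times\mathbf R^{s\times k}$ for which every $Q_i\eta$ is symmetric. To such a pair associate
$$F(\xi,\eta)=\{(v,\xi+\eta v):v\in[-1,1]^k\}.$$
For $x\in\mathbf R^r\times F(\xi,\eta)$ and $v'\in\mathbf R^k$, symmetry gives
$$\langle B_{j_i}x,(0,v',\eta v')\rangle=\langle Q_i\xi,v'\rangle.$$

Write $b_j=(t_j,v_j,y_j)$. If $S_1$ is a translate of $\{0\}\times F(\xi,\eta)$ in the first factor, then $S_n=S_1$ provided that
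$$v_{j_i}=Q_i\xi-\eta^\top y_{j_i},\qquad v_j=-\eta^\top y_j\ \text{ for the other }j\ge2.\tag{3.13}$$
For $\gamma=(t_j,y_j)_{j\ge2}\in\mathbf R^{(n-1)m}$, these equations define a linear map $\Lambda_\gamma:V\to\mathbf R^q$.

**Step 2. Some $\Lambda_\gamma$ has rank $\nu$.**

The independent vectors $Q_i\xi$ contribute $gk$ to the rank. Let $Y$ be the span of the vectors $y_j$ belonging to the zero operators. We may choose it to be any subspace of dimension $\min\{s,n-1-g\}$.

If $k\ne2$, there is no restriction on $\eta$. The rank is then $gk+k\dim Y=\nu$.

If $k=2$, the columns $\eta_1,\eta_2$ satisfy the $g$ independent conditions
$$\langle e_{2i},\eta_1\rangle=\langle e_{2i-1},\eta_2\rangle\qquad(1\le i\le g).$$
Put $u=s-\dim Y$. Choose $Y^\perp$ to contain
$$f_h=e_{4h-2}+e_{4h-1},\qquad1\le h\le\min\{u,\lceil g/2\rceil\},$$
omitting the second summand when $2h>g$. The pair $(f_h,0)$ violates only condition $2h-1$. If $2h\le g$, the pair $(0,f_h)$ violates only condition $2h$.

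The conditions therefore have rank $\min\{g,2u\}$ on $Y^\perp\times Y^\perp$. Consequently,
$$\operatorname{rank}\Lambda_\gamma=2g+(2s-g)-\max\{2u-g,0\}=\min\{2s+g,2(n-1)\}=\nu.$$

In either case, fix such a $\gamma^0$ and a $\nu$-dimensional subspace $V_0\subset V$ on which $\Lambda_{\gamma^0}$ is injective.

**Step 3. The first level.**

By Lemma 2.4, choose a continuous $\theta:[0,1]^r\to V_0$ whose graph has dimension $r+\nu$. Define the finite convex function
$$\varphi(b)=\max\big\{\langle b,x\rangle-\tfrac12\|t\|^2:\ t\in[0,1]^r,\ x\in\{t\}\times F(\theta(t))\big\}.$$
Its subdifferential is the convex hull of the maximizing points $x$. Hence
$$\partial\varphi(t,0,0)=\{t\}\times F(\theta(t))\qquad(t\in[0,1]^r).$$
The mapping $B_1=(I+\partial\varphi)^{-1}$ is firmly nonexpansive. For $C=\mathbf R^d$ and $b_1=(t,0,0)$, it gives the $k$-dimensional set
$$S_1=\{2t\}\times F(\theta(t)).$$

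By (3.13), $E_k$ contains, after a permutation of coordinates, all points
$$\big((t,0,0),\ \gamma,\ \Lambda_\gamma\theta(t)\big).$$
Restrict $\gamma$ to a small closed ball around $\gamma^0$, on which the maps $\Lambda_\gamma|_{V_0}$ are uniformly injective. The resulting set is a bi-Lipschitz image of the product of this ball and the graph of $\theta$. Therefore
$$\dim_HE_k\ge(n-1)m+r+\nu=nm+\nu-s=D.$$
Theorem 3.6 gives the reverse inequality. ∎

**Corollary 3.8.** *Among all data satisfying (H1)–(H3), the least value of $nd-\dim_HE_k$ is as follows.*

(i) *For $k=1$, it is $n-\min\{p,\lfloor(n-1)/2\rfloor,d-2\}$.*

(ii) *For $k=2$ and $d\ge n+2$, it is $n+1-\min\{\lfloor p/2\rfloor,\lfloor(n-1)/5\rfloor\}$.*

(iii) *For $k\ge3$, and also for every $k$ when $p=0$, it is $nk-(k-1)\min\{n-1,d-k-1\}$.*

*Proof.* The least value is $nk-e$. Put $u=n-1$. The expression maximized in (3.1) equals $\min\{u-s,s,p\}$ in case (i), and $\min\{ku-s,(k-1)s\}$ in case (iii). This gives both formulas.

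In case (ii), it equals $\min\{2u-s,s+p,\lfloor3s/2\rfloor\}$, and $s=u$ gives the value $u$. For an integer $i\ge0$, a value of at least $u+i$ is attainable exactly when $s=u-i$ attains it. This is equivalent to $2i\le p$ and $5i\le u$. ∎

The first effect of a merely monotone upper level appears for $n=d=3$. There $\dim_HE_1\le6$ if $B_2$ and $B_3$ are paramonotone, whereas one skew-symmetric linear level permits $\dim_HE_1=7$.

We finally return to Problem 1.2.

**Corollary 3.9.** *Consider Problem 1.2 in $\mathbf R^d$, $d\ge2$, with $B-b$ and $A-a$ in place of $B$ and $A$. Denote its solution set by $\Omega(b,a)$.*

(i) *The set $\{(b,a):\dim\Omega(b,a)\ge k\}$ has $\sigma$-finite $\mathcal H^{2d-k-1}$ measure for $1\le k\le d-2$, and $\sigma$-finite $\mathcal H^2$ measure for $k=d-1$. None of these exponents can be lowered.*

(ii) *For almost every $a$, the set of $b$ for which $\Omega(b,a)$ has more than one point has $\sigma$-finite $\mathcal H^{d-2}$ measure.*

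*Both conclusions remain valid when $A$ and $B$ are only continuous and monotone.*

*Proof.* Apply Theorem 3.6 with $n=2$ and $C=\bigcap_i\operatorname{Fix}(T_i)$. For either value of $p$, formula (3.1) gives $e=(k-1)\min\{1,d-k-1\}$. The examples of Theorem 3.7 with $p=0$ satisfy the assumptions of Problem 1.2, with $T_i=I$ and $A=0$. This proves (i).

In particular, $E_1$ is a countable union of sets $E$ with $\mathcal H^{2d-2}(E)<\infty$. Eilenberg's inequality [7, 2.10.25] gives
$$\int^*\mathcal H^{d-2}(\{b:(b,a)\in E\})\,da\le c\,\mathcal H^{2d-2}(E)$$
for each of them, which proves (ii). ∎
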